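\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\inn}{\mathfrak{i}}
\newcommand{\tod}{\rightarrow^d}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Fluctuations in partially observed control]{A short proof of the central limit theorem for partially observed control of many agents}
\author{Claude}
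\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner controls $N$ finite-state agents with bounded jump rates and sees only a counting process of observations. Palmer stated, with an incomplete proof, that a linear-quadratic-Gaussian problem gives both the $N^{-1}$ correction to the optimal cost and the fluctuations of the optimal state. We give a short and complete proof. The main step compares two mutual informations, and shows that the error of the approximate Kalman filter is asymptotically independent of everything that has been observed.

We use Palmer's hypotheses: convex and coercive data, a smooth and unique mean-field minimizer, nondegenerate control cost and observation noise, a solvable Riccati equation, and Gaussian initial fluctuations. Three of these must be taken in a precise form. Coercivity is uniform in the state, the optimal control value is unique at every time, and the second moment of the initial fluctuation converges. Examples show that the statement is false if any one of the three is given its weakest reading.
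\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A common way to control a noisy nonlinear system is to plan a deterministic trajectory, linearize about it, and correct deviations with the Kalman filter \cite{KB}. It is natural to ask whether some cleverer use of the observations could do better.

Palmer \cite{P} studied this question for a population of $N$ identical agents. As $N\to\infty$ the optimal cost tends to that of a deterministic mean-field problem, in which observations have no value. The main assertion of \cite{P}, Theorem*~4.1 there, is that the next term is $N^{-1}$ times the value of a linear-quadratic-Gaussian (LQG) problem, up to an explicit contribution of the initial mean. It also asserts that the optimal state fluctuates as in the LQG problem.

The difficulty is the lower bound. The rescaled observations converge to a Gaussian process, but a policy may use fine features of the data that disappear in this limit. A weak limit of admissible controls therefore need not be admissible. The approach in \cite{P} is to compactify the controls as functions of the conditional law of the state, and to pass to the limit in that measure-valued process by Aldous's extended weak convergence. The version of \cite{P} that we follow identifies this last step as unresolved, and we know of no complete earlier proof.

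Our proof never uses the conditional law. It has two ingredients.
\begin{itemize}
\item A deterministic inequality, Lemma \ref{lem:square}, completes the square in the cost along every path, including paths far from the optimum. This reduces the control problem to an estimation problem.
\item A comparison of information, Proposition \ref{prop:info}, solves the estimation problem. The mutual information between the noise driving the agents and the \emph{whole} observation record is asymptotically at most the corresponding quantity in the Gaussian model. By lower semicontinuity, the Gaussian limit of the innovations already accounts for that much. So the features lost in the limit say nothing more about the state.
\end{itemize}
The only distributional limit theorem we import is the functional central limit theorem for the Poisson process. No result of \cite{P} is used.

The tools are classical. Gaussian fluctuations of population processes go back to Kurtz \cite{Ku}, and small-noise expansions in fully observed control to Fleming \cite{Fl}. The quadratic function with which we complete the square comes from second-order sufficiency theory; see \cite{MP}. The formula for mutual information in Gaussian noise is due to Duncan \cite{Du}. For its Poisson counterpart see Kabanov \cite{Ka}, and Atar and Weissman \cite{AW}, who allow a mismatched filter. That a statistic which loses no information is sufficient is an idea of Kullback and Leibler \cite{KL}. The policy giving the upper bound is a truncation of the one in \cite[Proposition 4.2]{P}. Filters and controls designed for a diffusion limit are studied in \cite{KR} and \cite{LRT}. Closest in purpose to Proposition \ref{prop:info} is the work of Goggin \cite{Go}, who obtains convergence of conditional expectations from convergence of likelihood ratios under a reference measure. We need only an upper bound on one expected log-likelihood, taken under the original measure.

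We prove both conclusions of \cite[Theorem*~4.1]{P}, for optimal policies and also for policies that are optimal up to $o(N^{-1})$; see Theorem \ref{thm:main}. Read literally, the statement in \cite{P} is false, and we sharpen its hypotheses in three places.
\begin{itemize}
\item The running cost is coercive uniformly in the state, rather than for each state separately (\ref{A2}).
\item The optimal mean-field control value is unique at every time, rather than at almost every time (\ref{A5}).
\item The initial fluctuation converges in second moment as well as in law (\ref{A7}).
\end{itemize}
Section \ref{sec:examples} gives a counterexample for each omission. We also state the regularity of the terminal cost and of the observation rates, which \cite{P} uses without listing it. As in that theorem, the jump rates are bounded and time is continuous.

\section{Many agent problem}\label{sec:model}

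Each agent has a state in $\{1,\dots,l\}$, and the empirical measure $\Sigma^N_t$ lies in the probability simplex $\Delta^l\subset\R^l$. Under the control $\alpha\in\R^m$, an agent in state $\sigma$ moves to $\gamma$ at rate $\beta(\sigma,\gamma,\Sigma,\alpha)$. It emits an observation of type $\upsilon\in\{1,\dots,\tilde l\}$ at rate $\tilde\beta(\sigma,\upsilon,\Sigma)$. For a transition $\nu=(\sigma,\gamma)$ with $\sigma\ne\gamma$, put $j_\nu=\delta_\gamma-\delta_\sigma$ and $\lambda_\nu(\Sigma,\alpha)=\Sigma^\sigma\beta(\sigma,\gamma,\Sigma,\alpha)$. Define
\[
b=\sum_\nu\lambda_\nu\,j_\nu,\qquad
\Theta=\sum_\nu\lambda_\nu\,j_\nu j_\nu^\top,\qquad
\tilde b^\upsilon(\Sigma)=\sum_\sigma\Sigma^\sigma\tilde\beta(\sigma,\upsilon,\Sigma).
\]

We realize all policies on one probability space. Let $Y^\nu$ and $\tilde Y^\upsilon$ be Poisson random measures on $[0,T]\times(0,\infty)$ with intensity $N\,dt\,dz$, independent of each other and of $\Sigma^N_0$. At an atom $(t,z)$ of $Y^\nu$, the state jumps by $j_\nu/N$ if $z\le\lambda_\nu(\Sigma^N_{t-},\alpha^N_t)$. At an atom $(t,z)$ of $\tilde Y^\upsilon$, the observation process $\Upsilon^N$, which starts at $0$, jumps by $\delta_\upsilon/N$ if $z\le\tilde b^\upsilon(\Sigma^N_{t-})$.

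Let $(\cG^N_t)$ be the filtration of $\Upsilon^N$. A \emph{policy} $\alpha^N$ is a measurable nonanticipating function of time and of the path $\Upsilon^N$. Changing it at the observation times has no effect, so we take it to be predictable. With bounded rates, the system is constructed one atom at a time. The cost is
\[
J^N[\alpha^N]=\E\Big[\int_0^TL(\Sigma^N_t,\alpha^N_t)\,dt+G(\Sigma^N_T)\Big].
\]

We write $\|\cdot\|$ for the supremum norm on $[0,T]$, and $\tod$ for convergence in distribution, with the Skorokhod topology on paths. Constants $C$ may change from line to line and do not depend on $N$. The state decomposes as
\[
\Sigma^N_t=\Sigma^N_0+\int_0^tb(\Sigma^N_s,\alpha^N_s)\,ds+M^N_t
\]
with $M^N$ a martingale. The quadratic variation of $N^{1/2}M^N$ is at most $2/N$ times a Poisson variable of mean $CN$. By the Burkholder--Davis--Gundy inequality, for every policy,
\begin{equation}\label{eq:BDG}
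\E\|N^{1/2}M^N\|^4\le C.
\end{equation}

\section{Mean-field approximation}

Fix $S^*_0\in\Delta^l$. The mean-field problem is to minimize
\[
J^{MF}[S,A]=\int_0^TL(S_t,A_t)\,dt+G(S_T)
\quad\text{subject to}\quad S_t=S^*_0+\int_0^tb(S_s,A_s)\,ds.
\]
Let $(S^*,A^*)$ be a minimizer, $J^*$ its cost, and $U^*_t=\int_0^t\tilde b(S^*_s)\,ds$. Our assumptions are as follows.
\begin{enumerate}[label={\normalfont\bfseries A\arabic*}]
\item\label{A1} The functions $\beta,\tilde\beta,L,G$ are continuous, $\beta$ is bounded, and $L$ is bounded below.
\item\label{A2} The sublevel sets of $L$ in $\Delta^l\times\R^m$ are compact.
\item\label{A3} For each $\Sigma\in\Delta^l$, the set $\{(b(\Sigma,\alpha),z):\alpha\in\R^m,\ z\ge L(\Sigma,\alpha)\}$ is convex.
\item\label{A4} The path $(S^*,A^*)$ is smooth. The functions $\beta,\tilde\beta,L$ are smooth near it, and $G$ is smooth near $S^*_T$. (Derivatives refer to fixed smooth extensions off the simplex.)
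\item\label{A5} The minimizer is unique. That is, every minimizer has trajectory $S^*$, and for every $t\in[0,T]$ the only $\alpha$ with $(b,L)(S^*_t,\alpha)=(b,L)(S^*_t,A^*_t)$ is $A^*_t$.
\end{enumerate}
Uniqueness is a standing assumption in \cite[Section 4]{P}. Uniqueness up to null sets of times would give the last clause of \ref{A5} for almost every $t$.

By a \emph{path} we now mean any measurable map $(\Sigma,\alpha):[0,T]\to\Delta^l\times\R^m$. Its failure to solve the mean-field equation is measured by
\[
w_t=\Sigma_t-S^*_0-\int_0^tb(\Sigma_s,\alpha_s)\,ds,\qquad \rho=\|w\|.
\]
Note that $\rho\le C$. The next lemma is the usual compactness argument for relaxed controls \cite{Ce}, which also underlies \cite[Theorem 3.1]{P}.

\begin{lemma}\label{lem:stable}
Assume \ref{A1}--\ref{A5}. If a sequence of paths has $\rho^n\to0$ and $\limsup J^{MF}[\Sigma^n,\alpha^n]\le J^*$, then $\|\Sigma^n-S^*\|\to0$.
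\end{lemma}

\begin{proof}
The functions $\Sigma^n-w^n$ are uniformly Lipschitz. By \ref{A2} and the bound on the costs, the measures $dt\,\delta_{\alpha^n_t}(d\alpha)$ are tight. So any subsequence has a further one along which $\Sigma^n\to S$ uniformly and the measures converge weakly to some $dt\,\mu_t(d\alpha)$. By \ref{A1},
\[
S_t=S^*_0+\int_0^t\!\!\int b(S_s,\alpha)\,\mu_s(d\alpha)\,ds,\qquad
\int_0^T\!\!\int L(S_t,\alpha)\,\mu_t(d\alpha)\,dt+G(S_T)\le J^*.
\]
The set in \ref{A3} is convex, and closed by \ref{A2}. For almost every $t$ it therefore contains $\int(b,L)(S_t,\alpha)\,\mu_t(d\alpha)$. Filippov's measurable selection lemma \cite[Chapter 8]{Ce} gives a control $A$ with $\dot S=b(S,A)$ and $J^{MF}[S,A]\le J^*$. Hence $S=S^*$.
\end{proof}

\subsection{Optimality Criterion}

Let $\cH(S,A,P)=P\cdot b(S,A)-L(S,A)$, and let the co-state solve
\begin{equation}\label{eq:costate}
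-\dot P^*_t=D_S\cH(S^*_t,A^*_t,P^*_t),\qquad P^*_T=-\nabla G(S^*_T).
\end{equation}
By Pontryagin's principle \cite{Ce}, $A^*_t$ maximizes $\cH(S^*_t,\cdot,P^*_t)$. (The proof by needle variations uses derivatives only near the optimal path, and continuity gives the conclusion for every $t$.)

\begin{lemma}\label{lem:strict}
Assume \ref{A1}--\ref{A5}. If $D_{AA}\cH(S^*_t,A^*_t,P^*_t)$ is negative definite, then $A^*_t$ is the only maximizer of $\cH(S^*_t,\cdot,P^*_t)$.
\end{lemma}

\begin{proof}
The set $\mathcal M$ of maximizers is compact and $A^*_t$ is isolated in it, so $\mathcal M'=\mathcal M\setminus\{A^*_t\}$ is compact. Two maximizers with the same value of $b$ have the same value of $L$. By \ref{A5}, the compact set $b(S^*_t,\mathcal M')$ thus omits the point $b(S^*_t,A^*_t)$. Its union with that point is $b(S^*_t,\mathcal M)$, which is convex by \ref{A3} and hence connected. So $\mathcal M'$ is empty.
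\end{proof}

\section{Fluctuations of the Mean Field Limit}

\subsection{Linear-Quadratic-Gaussian Approximation}

Evaluate the following at $(S^*_t,A^*_t,P^*_t)$:
\begin{gather*}
E_t=D_Sb,\qquad B_t=D_Ab,\qquad \tilde E_t=D_S\tilde b,\qquad
\Theta_t=\Theta,\qquad\tilde\Theta_t=\operatorname{diag}\tilde b,\\
Q_t=-\tfrac12D_{SS}\cH,\qquad V_t=-\tfrac12D_{SA}\cH,\qquad R_t=-\tfrac12D_{AA}\cH.
\end{gather*}
Let $F=\frac12D^2G(S^*_T)$. We often drop the subscript $t$, and write $|v|_R^2=v\cdot R_tv$.
\begin{enumerate}[label={\normalfont\bfseries A\arabic*},start=6]
\item\label{A6} For all $t\in[0,T]$ we have $R_t>0$ and $\tilde\Theta_t>0$, and there is a solution on $[0,T]$ of
\begin{equation}\label{eq:Riccati}
-\dot Z=E^\top Z+ZE+Q-K^\top RK,\qquad Z_T=F,\qquad\text{where } K=R^{-1}(ZB+V)^\top.
\end{equation}
\end{enumerate}

Let $\fs_0$ be a centered Gaussian vector with covariance $\Pi_0$. Let $\theta$ and $\tilde\theta$ be continuous Gaussian martingales starting at $0$, with covariance rates $\Theta_t$ and $\tilde\Theta_t$. The three are independent. The LQG problem has state and observation equations
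\begin{equation}\label{eq:linear}
d\fs=(E\fs+B\fa)\,dt+d\theta,\qquad d\fu=\tilde E\fs\,dt+d\tilde\theta,\qquad\fu_0=0,
\end{equation}
and asks for a control $\fa$, adapted to $\fu$, that minimizes
\[
LQG[\fs,\fa]=\E\Big[\int_0^T\big(\fs\cdot Q\fs+2\,\fs\cdot V\fa+\fa\cdot R\fa\big)\,dt+\fs_T\cdot F\fs_T\Big].
\]
Let $\Pi_t$ solve $\dot\Pi=E\Pi+\Pi E^\top+\Theta-\Pi\tilde E^\top\tilde\Theta^{-1}\tilde E\Pi$ from $\Pi_0$, and set $\Gamma=\Pi\tilde E^\top\tilde\Theta^{-1}$.\footnote{We correct two misprints in \cite{P}: the placement of the transposes in this equation, and a factor $\sqrt2$ in one display of the noise.} The Kalman estimate $\hat\fs$ and the innovation $\inn$ are defined by
\begin{equation}\label{eq:filter}
d\hat\fs=(E\hat\fs+B\fa)\,dt+\Gamma\,d\inn,\qquad d\inn=d\fu-\tilde E\hat\fs\,dt,\qquad\hat\fs_0=0,\quad\inn_0=0.
\end{equation}
The error $\fe=\fs-\hat\fs$ and the innovation do not depend on the control, since
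\begin{equation}\label{eq:error}
d\fe=E\fe\,dt+d\theta-\Gamma\,d\inn,\qquad d\inn=\tilde E\fe\,dt+d\tilde\theta,\qquad\fe_0=\fs_0.
\end{equation}
The Kalman--Bucy theorem \cite{KB} says that $\fe_t$ is centered Gaussian with covariance $\Pi_t$, and is independent of $\inn_{[0,t]}$. By the separation theorem \cite{Wo}, the optimal solution $(\fs^*,\fu^*,\fa^*)$ is given by \eqref{eq:linear} with $\fa^*=-K(\fs^*-\fe)$. It\^o's formula for $\fs^*\cdot Z\fs^*$ gives its cost:
\begin{equation}\label{eq:value}
LQG[\fs^*,\fa^*]=\tr(Z_0\Pi_0)+\int_0^T\tr(Z_t\Theta_t)\,dt+\kappa,
\qquad\kappa=\E\int_0^T|K\fe|_R^2\,dt.
\end{equation}

\subsection{Mutual Information}

Write $H(\cdot\,|\,\cdot)$ for relative entropy. For random elements of Polish spaces, the mutual information $I(X;Y)$ is the relative entropy of their joint law with respect to the product of their laws. We use the following standard facts. For the first four see \cite{Gr} and \cite[Lemma 1.4.3]{DE}.
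\begin{enumerate}[label={\normalfont(I\arabic*)}]
\item\label{I1} Replacing $X$ or $Y$ by a function of itself does not increase $I(X;Y)$.
\item\label{I2} If $(X^n,Y^n)\tod(X,Y)$, then $I(X;Y)\le\liminf I(X^n;Y^n)$.
\item\label{I3} If $I(X;(Y,Y'))\le I(X;Y)<\infty$, then $X$ and $Y'$ are conditionally independent given $Y$. This is the chain rule.
\item\label{I4} For any fixed law $\mathbb Q$, we have $I(X;Y)\le\E\,H\big(\operatorname{Law}(Y|X)\,\big|\,\mathbb Q\big)$.
\item\label{I5} Let $\mathbb P,\mathbb Q$ be laws on $[0,t]$ of a multivariate counting process without common jumps. Suppose that its predictable intensities $p$ under $\mathbb P$ and $\hat p$ under $\mathbb Q$ are bounded, with $\hat p$ bounded away from zero. The likelihood formula \cite[Chapter VI]{Br}, \cite{Ja} gives
\[
H(\mathbb P\,|\,\mathbb Q)=\E^{\mathbb P}\int_0^t\sum_\upsilon h(p^\upsilon_s,\hat p^\upsilon_s)\,ds,
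\qquad h(p,\hat p)=p\log(p/\hat p)-p+\hat p.
\]
\item\label{I6} (Duncan \cite[Theorem 3]{Du}.) Let $Y_s=\int_0^sX_r\,dr+W_s$, where $W$ is a standard Brownian motion independent of $X$ and $\E\int_0^t|X_s|^2ds<\infty$. Then
\[
I(X_{[0,t]};Y_{[0,t]})=\tfrac12\,\E\int_0^t\big|X_s-\E[X_s|Y_{[0,s]}]\big|^2ds.
\]
\end{enumerate}

Put $\fw=(\fs_0,\theta)$, and apply \ref{I6} with $\fa=0$, $X=\tilde\Theta^{-1/2}\tilde E\fs$ and $dY=\tilde\Theta^{-1/2}d\fu$. Here $X$ is a function of $\fw$, and $Y_{[0,t]}$ depends on $\fw$ only through $X_{[0,t]}$. Also $Y_{[0,t]}$ and $\inn_{[0,t]}$ determine each other by \eqref{eq:filter}. Thus
\begin{equation}\label{eq:Duncan}
I(\fw;\inn_{[0,t]})=\tfrac12\,\E\int_0^t|\tilde\Theta^{-1/2}\tilde E\fe|^2\,ds<\infty.
\end{equation}

\subsection{Central Limit Theorem}

Our last assumption concerns the initial state.
\begin{enumerate}[label={\normalfont\bfseries A\arabic*},start=7]
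\item\label{A7} The variables $\fs^N_0=N^{1/2}(\Sigma^N_0-S^*_0)$ satisfy $\fs^N_0\tod\fs_0$ and $\E|\fs^N_0|^2\to\tr\Pi_0$. Also $N\,\E[\Sigma^N_0-S^*_0]\to\zeta_0$.
\end{enumerate}
For example, this holds with $\zeta_0=0$ if the agents start independently with law $S^*_0$. We assume \ref{A1}--\ref{A7} for the rest of the section.

By \ref{A7}, $|\fs^N_0|^2$ is uniformly integrable. A path of the $N$-agent system has $w=\Sigma^N_0-S^*_0+M^N$, so \eqref{eq:BDG} shows that, for any sequence of policies,
\begin{equation}\label{eq:rho}
N\rho^2\text{ is uniformly integrable},\qquad N\,\E\rho^3\to0.
\end{equation}
The second statement follows from the first because $\rho$ is bounded and tends to $0$ in probability.

Given $(t,\Sigma,\alpha)$, write
\[
x=\Sigma-S^*_t,\qquad a=\alpha-A^*_t,\qquad v=a+K_tx.
\]
The rates are bounded, and smooth near the optimal path. Therefore, for all $(t,\Sigma,\alpha)$,
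\begin{equation}\label{eq:rates}
\begin{aligned}
|\lambda_\nu(\Sigma,\alpha)-\lambda_\nu(S^*_t,A^*_t)|&\le C(|x|+|a|\wedge1),\\
|b(\Sigma,\alpha)-b(S^*_t,A^*_t)-Ex-Ba\,1_{|a|\le1}|&\le C(|x|^2+|a|^2\wedge1),\\
|\tilde b(\Sigma)-\tilde b(S^*_t)-\tilde Ex|&\le C|x|^2.
\end{aligned}
\end{equation}
For a path and $\eta>0$, let $q_\eta=\int_0^T(|v|_R^2\wedge\eta)\,dt$. The first line of \eqref{eq:rates}, the bound $|a|\wedge1\le|v|\wedge1+C|x|$, and Gronwall's inequality give
\begin{equation}\label{eq:Gronwall}
\|x\|^2\le C\Big(\rho^2+\int_0^T(|a|^2\wedge1)\,dt\Big),\qquad
\|x\|^2+\int_0^T(|a|^2\wedge1)\,dt\le C_\eta(\rho^2+q_\eta).
\end{equation}

To complete the square, define
\begin{align*}
\phi_t(\Sigma)&=\int_t^TL(S^*_s,A^*_s)\,ds+G(S^*_T)-P^*_t\cdot x+x\cdot Z_tx,\\
\ell_t(\Sigma,\alpha)&=\partial_t\phi_t(\Sigma)+\nabla\phi_t(\Sigma)\cdot b(\Sigma,\alpha)+L(\Sigma,\alpha),
\end{align*}
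and assign to each path the excess cost
\[
\cD=\int_0^T\ell_t(\Sigma_t,\alpha_t)\,dt+(G-\phi_T)(\Sigma_T).
\]
We have $|\ell-L|\le C$, so $\ell$ and $\cD$ are bounded below. Since $\phi_t$ is quadratic, Dynkin's formula gives, for every policy, the exact identity
\begin{equation}\label{eq:identity}
N\big(J^N[\alpha^N]-J^*\big)=c_N+N\,\E\cD,
\end{equation}
where
\[
c_N=-NP^*_0\cdot\E x_0+\E[\fs^N_0\cdot Z_0\fs^N_0]+\E\int_0^T\tr\big(Z_t\Theta(\Sigma^N_t,\alpha^N_t)\big)\,dt.
\]
The numbers $c_N$ are bounded. By \ref{A7}, \eqref{eq:value} and \eqref{eq:rates},
\begin{equation}\label{eq:cN}
c_N\to LQG[\fs^*,\fa^*]-P^*_0\cdot\zeta_0-\kappa
\qquad\text{if}\quad\E\int_0^T(|x|+|a|\wedge1)\,dt\to0.
\end{equation}
Our task is thus to show that the best limit of $N\,\E\cD$ is $\kappa$.

Using \eqref{eq:costate}, and marking values on the optimal path by a star, we find
\begin{equation}\label{eq:ell}
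\ell_t(\Sigma,\alpha)=\cH^*+D_S\cH^*\cdot x-\cH(\Sigma,\alpha,P^*_t)+x\cdot\dot Zx+2\,x\cdot Z\big(b(\Sigma,\alpha)-b^*\big).
\end{equation}
Since $D_A\cH^*=0$, the second-order Taylor polynomial of the right side is
\[
x\cdot Qx+2\,x\cdot Va+a\cdot Ra+x\cdot\dot Zx+2\,x\cdot Z(Ex+Ba),
\]
which equals $|v|_R^2$ by \eqref{eq:Riccati}. Hence, for all $\Sigma\in\Delta^l$ and $|a|\le1$,
\begin{equation}\label{eq:Taylor}
\big|\ell_t(\Sigma,\alpha)-|v|_R^2\big|\le C(|x|^3+|a|^3),\qquad|(G-\phi_T)(\Sigma)|\le C|\Sigma-S^*_T|^3.
\end{equation}
(Outside the neighborhood in \ref{A4}, these bounds hold because the left sides are bounded.) The first lemma turns this expansion into a lower bound whose error involves only the noise.

\begin{lemma}\label{lem:square}
For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $C_\varepsilon$ such that every path satisfies
\[
\cD\ge(1-\varepsilon)\,q_\eta-C_\varepsilon\,\rho^3.
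\]
\end{lemma}

\begin{proof}
We first find $\eta$ and $C_\varepsilon$ such that
\begin{equation}\label{eq:pointwise}
\ell\ge(1-\varepsilon/2)(|v|_R^2\wedge\eta)-C_\varepsilon|x|^3\qquad\text{for all }(t,\Sigma,\alpha).
\end{equation}
Either $|a|\le2|v|$ or $|a|\le2|Kx|$, so $|a|^3\le C(|a||v|_R^2+|x|^3)$. By \eqref{eq:Taylor} there is $r_0>0$ such that \eqref{eq:pointwise} holds, with any $\eta$, when $|a|\le r_0$. Now consider $|a|\ge r_0$. There $\ell>0$ when $x=0$, by \eqref{eq:ell} and Lemma \ref{lem:strict}. As $\ell$ is continuous with compact sublevel sets, there is $\eta>0$ such that $\ell\ge\eta$ when $|x|\le\eta$. When $|x|>\eta$ we enlarge $C_\varepsilon$, using that $\ell$ is bounded below. This proves \eqref{eq:pointwise}.

It follows that $\cD\ge(1-\varepsilon/2)q_\eta-C_\varepsilon\|x\|^3$. Separating the cases $q_\eta\le\rho^2$ and $q_\eta>\rho^2$ in \eqref{eq:Gronwall} gives $\|x\|^3\le C_\eta(\rho^3+\|x\|\,q_\eta)$. The lemma therefore holds for paths with $\|x\|\le r_1$, if $r_1>0$ is small enough.

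Consider the paths with $\|x\|>r_1$. The chain rule for $\phi_t(\Sigma_t-w_t)$, which starts at $J^*$, gives $\cD\ge J^{MF}[\Sigma,\alpha]-J^*-C\rho$. By Lemma \ref{lem:stable} there is $c>0$ such that $\cD\ge c$ whenever $\rho\le c$. Since $\cD$ is bounded below, all these paths satisfy $\cD\ge c-C_\varepsilon\rho^3$. Finally, decrease $\eta$ so that $q_\eta\le T\eta\le c$. This preserves the inequality in the previous case.
\end{proof}

We next linearize the $N$-agent system. For any policy, set
\[
\fs^N=N^{1/2}(\Sigma^N-S^*),\qquad\fu^N=N^{1/2}(\Upsilon^N-U^*),\qquad\fa^N=N^{1/2}a\,1_{|a|\le1}.
\]
Let $(\hat\fs^N,\inn^N)$ solve \eqref{eq:filter} with inputs $(\fu^N,\fa^N)$. These are $\cG^N$-adapted, and $\hat\fs^N$ is the \emph{approximate Kalman filter}. Its error is $\fe^N=\fs^N-\hat\fs^N$. Define also
\[
\theta^N_t=N^{-1/2}\sum_\nu j_\nu\int_0^t\!\!\int_0^\infty1_{z\le\lambda_\nu(S^*_s,A^*_s)}\,\big(Y^\nu(ds,dz)-N\,ds\,dz\big),
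\]
and define $\tilde\theta^N$ in the same way from $\delta_\upsilon$, $\tilde b^\upsilon(S^*_s)$ and $\tilde Y^\upsilon$. These two processes do not depend on the policy.

Call a sequence of policies \emph{local} if $\int_0^T(|a|^2\wedge1)\,dt\le TN^{-3/4}$ almost surely.

\begin{lemma}\label{lem:linear}
For local policies, $N\,\E\|x\|^3\to0$, and the following hold.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item The triple $(\fs^N,\fu^N,\fa^N)$ solves \eqref{eq:linear} with noises $\theta^N+\fr^N$ and $\tilde\theta^N+\tilde\fr^N$, where $\|\fr^N\|+\|\tilde\fr^N\|\to0$ in $L^2$.
\item We have $(\fs^N_0,\theta^N,\tilde\theta^N,\fe^N,\inn^N)\tod(\fs_0,\theta,\tilde\theta,\fe,\inn)$, and $\|\fe^N\|^2$ is uniformly integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Gronwall}, $\|x\|\le C(\rho+N^{-3/8})$. So $N\,\E\|x\|^3\to0$ by \eqref{eq:rho}, and $N\,\E\|x\|^4\to0$ since $x$ is bounded.

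The remainder $\fr^N$ is the sum of a drift error and the martingale $N^{1/2}M^N-\theta^N$. By \eqref{eq:rates}, the drift error is at most $CN^{1/2}(\|x\|^2+N^{-3/4})$, which tends to $0$ in $L^2$. Doob's inequality and \eqref{eq:rates} give
\[
\E\|N^{1/2}M^N-\theta^N\|^2\le C\sum_\nu\E\int_0^T|\lambda_\nu(\Sigma^N_t,\alpha^N_t)-\lambda_\nu(S^*_t,A^*_t)|\,dt\to0.
\]
The same argument applies to $\tilde\fr^N$. This proves (i).

The functional central limit theorem for Poisson processes, with independence, gives $(\fs^N_0,\theta^N,\tilde\theta^N)\tod(\fs_0,\theta,\tilde\theta)$. The squared norms are uniformly integrable, as $\theta^N$ and $\tilde\theta^N$ have bounded fourth moments by the argument for \eqref{eq:BDG}. By (i), $(\fe^N,\inn^N)$ solves \eqref{eq:error} with inputs $(\fs^N_0,\theta^N+\fr^N,\tilde\theta^N+\tilde\fr^N)$. Since $\Gamma$ is $C^1$, integration by parts and Gronwall's inequality show that the solution map of \eqref{eq:error} is linear and bounded in the supremum norm. The limiting inputs are continuous, so (ii) follows by the continuous mapping theorem.
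\end{proof}

The upper bound is now immediate. Let $\pi_N$ be the projection of $\R^m$ onto the closed ball of radius $N^{1/8}$ about $0$.

\begin{proposition}\label{prop:upper}
The policies $\hat\alpha^N_t=A^*_t-N^{-1/2}\pi_N(K_t\hat\fs^N_{t-})$ satisfy
\[
N\big(J^N[\hat\alpha^N]-J^*\big)\to LQG[\fs^*,\fa^*]-P^*_0\cdot\zeta_0.
\]
\end{proposition}

\begin{proof}
With this feedback, \eqref{eq:filter} is a Lipschitz equation driven by $\fu^N$, so it defines a policy. As $|a|\le N^{-3/8}$, these policies are local and $N|a|^3\le N^{-1/8}$. By \eqref{eq:Taylor} and Lemma \ref{lem:linear},
\[
N\,\E\cD=\E\int_0^T\big|K\fe^N+K\hat\fs^N-\pi_N(K\hat\fs^N)\big|_R^2\,dt+o(1).
\]
For almost every $t$ we have $|a|\le C(|x|+N^{-1/2}|\fe^N|)$, so Gronwall's inequality gives $\|\fs^N\|\le C(N^{1/2}\rho+\|\fe^N\|)$. Thus $\|\hat\fs^N\|^2$ is uniformly integrable, and $\|K\hat\fs^N-\pi_N(K\hat\fs^N)\|\to0$ in $L^2$. By Lemma \ref{lem:linear}(ii), $N\,\E\cD\to\kappa$. Now apply \eqref{eq:identity} and \eqref{eq:cN}.
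\end{proof}

We come to the main step: no statistic of the observations can predict the error of the approximate filter.

\begin{proposition}\label{prop:info}
Consider local policies and fix $t\in[0,T]$. Let $\xi^N$ be $\cG^N_t$-measurable, with values in a fixed compact metric space. Then in every subsequential limit in distribution $(\xi,\fe_t)$ of $(\xi^N,\fe^N_t)$, the variables $\xi$ and $\fe_t$ are independent.
\end{proposition}

\begin{proof}
Let $\omega^N=(\Sigma^N_0,(Y^\nu)_\nu)$ be the noise driving the agents. It is independent of the measures $\tilde Y^\upsilon$. Once $\omega^N$ is fixed, $p_s=\tilde b(\Sigma^N_{s-})$ is a predictable function of the observations. Conditionally on $\omega^N$, the counting process $N\Upsilon^N$ therefore has intensity $Np$.

We compare this with the intensity forecast by the filter. Choose $0<c_1<c_2$ so that the interior of the cube $[c_1,c_2]^{\tilde l}$ contains $\tilde b(S^*_s)$ for all $s$. Let $\hat p_s$ be the projection onto this cube of
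\[
\tilde b(S^*_s)+N^{-1/2}\tilde E_s\hat\fs^N_{s-}.
\]
It is a predictable function of the observations alone. Taking for $\mathbb Q$ the law with intensity $N\hat p$, we get from \ref{I4} and \ref{I5}
\[
I(\omega^N;\Upsilon^N_{[0,t]})\le\E\int_0^t\sum_\upsilon N\,h(p^\upsilon_s,\hat p^\upsilon_s)\,ds.
\]
The vector $p$ lies in the cube when $|x|$ is small, so its distance from the cube is at most $C\|x\|^2$. The projection contracts each coordinate, so \eqref{eq:rates} gives
\[
N^{1/2}|p^\upsilon_s-\hat p^\upsilon_s|\le|(\tilde E_s\fe^N_{s-})^\upsilon|+CN^{1/2}\|x\|^2.
\]
The last term tends to $0$ in $L^2$. In particular, both $p$ and $\hat p$ tend to $\tilde b(S^*)$ uniformly, in probability. Moreover $h(p,\hat p)=(p-\hat p)^2k(p,\hat p)$, where $k$ is continuous on $[0,\infty)\times[c_1,c_2]$ and $k(\hat p,\hat p)=1/(2\hat p)$. Since $p$ is bounded, Lemma \ref{lem:linear}(ii) and \eqref{eq:Duncan} yield
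\begin{equation}\label{eq:budget}
\limsup_{N\to\infty}I(\omega^N;\Upsilon^N_{[0,t]})
\le\E\int_0^t\sum_\upsilon\frac{|(\tilde E_s\fe_s)^\upsilon|^2}{2\,\tilde b^\upsilon(S^*_s)}\,ds
=I(\fw;\inn_{[0,t]}).
\end{equation}

Pass to a further subsequence along which $\xi^N$ converges jointly with the variables in Lemma \ref{lem:linear}(ii). The pair $(\fs^N_0,\theta^N)$ is a function of $\omega^N$, and the pair $(\inn^N_{[0,t]},\xi^N)$ is a function of $\Upsilon^N_{[0,t]}$. By \ref{I1}, \ref{I2} and \eqref{eq:budget},
\[
I\big(\fw;(\inn_{[0,t]},\xi)\big)\le I(\fw;\inn_{[0,t]})<\infty.
\]
By \ref{I3}, $\fw$ and $\xi$ are conditionally independent given $\inn_{[0,t]}$. The first equation in \eqref{eq:error} expresses $\fe_t$ as a function of $(\fw,\inn_{[0,t]})$. Hence
\[
\operatorname{Law}(\fe_t\,|\,\inn_{[0,t]},\xi)=\operatorname{Law}(\fe_t\,|\,\inn_{[0,t]})=\operatorname{Law}(\fe_t),
\]
where the last equality is the Kalman--Bucy theorem.
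\end{proof}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A7}. Let the policies $\alpha^N$ be optimal or, more generally, satisfy $J^N[\alpha^N]\le\inf J^N+o(N^{-1})$. Then
\[
\lim_{N\to\infty}N\big(J^N[\alpha^N]-J^{MF}[S^*,A^*]\big)=LQG[\fs^*,\fa^*]-P^*_0\cdot\zeta_0,
\]
and
\[
N^{1/2}(\Sigma^N-S^*,\ \Upsilon^N-U^*)\tod(\fs^*,\fu^*).
\]
Moreover, $N^{1/2}(\alpha^N-A^*)+K\hat\fs^N\to0$ in $d\mathbb P\,dt$-measure.
\end{theorem}

\begin{proof}
\emph{Reduction to local policies.} Proposition \ref{prop:upper} and \eqref{eq:identity} give $N\,\E\cD\le C$. Lemma \ref{lem:square} with $\varepsilon=1/2$, together with \eqref{eq:rho} and \eqref{eq:Gronwall}, then gives
\begin{equation}\label{eq:apriori}
\E\|x\|^2+\E\int_0^T(|a|^2\wedge1)\,dt\le C/N.
\end{equation}
So \eqref{eq:cN} applies, and Proposition \ref{prop:upper} shows that
\begin{equation}\label{eq:limsup}
\limsup_{N\to\infty}N\,\E\cD\le\kappa.
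\end{equation}
Switch from $\alpha^N$ to $A^*$ once $\int_0^t(|a|^2\wedge1)\,ds$ reaches $TN^{-3/4}$. This defines local policies. By \eqref{eq:apriori}, the switched and original systems coincide outside an event of probability $O(N^{-1/4})$. Consequently Proposition \ref{prop:info} and the convergence in distribution in Lemma \ref{lem:linear}(ii) hold for $\alpha^N$ itself. So does Lemma \ref{lem:linear}(i), with convergence in probability in place of $L^2$.

\emph{The cost.} Let $\xi^N_t=N^{1/2}a_t+K_t\hat\fs^N_t$. It is $\cG^N_t$-measurable, and $N^{1/2}v=\xi^N+K\fe^N$. Fix $\varepsilon$, take $\eta$ from Lemma \ref{lem:square}, and set
\[
f_N(t)=\E\Big[\big(|\xi^N_t+K_t\fe^N_t|_R^2\wedge N\eta\big)-\big(|\xi^N_t|_R^2\wedge1\big)\Big]\ge-1.
\]
Fix $t$ and regard $\xi^N_t$ as a point of the compact space $\R^m\cup\{\infty\}$. Choose a subsequence that realizes $\liminf f_N(t)$ and along which $(\xi^N_t,\fe^N_t)\tod(\xi,\fe_t)$. By Proposition \ref{prop:info}, the centered variable $\fe_t$ is independent of $\xi$. Fatou's lemma for convergence in distribution gives
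\[
\liminf_{N\to\infty}f_N(t)\ge\E\big[|\xi+K_t\fe_t|_R^2-(|\xi|_R^2\wedge1)\big]
=\E|K_t\fe_t|_R^2+\E\big[|\xi|_R^2-(|\xi|_R^2\wedge1)\big]\ge\E|K_t\fe_t|_R^2,
\]
where the expressions in square brackets equal $+\infty$ if $\xi=\infty$. By Fatou's lemma in $t$, $\liminf\int_0^Tf_N\,dt\ge\kappa$. Lemma \ref{lem:square} and \eqref{eq:rho} now yield
\[
N\,\E\cD\ge(1-\varepsilon)\Big(\kappa+\E\int_0^T(|\xi^N_t|_R^2\wedge1)\,dt\Big)-o(1).
\]
Compare with \eqref{eq:limsup} and let $\varepsilon\to0$. We find that $N\,\E\cD\to\kappa$ and that $\xi^N\to0$ in measure. In view of \eqref{eq:identity} and \eqref{eq:cN}, these are the first and last assertions.

\emph{The state.} The process $g^N=\fa^N+K(\fs^N-\fe^N)$ equals $\xi^N$ where $|a|\le1$. By \eqref{eq:apriori}, it too tends to $0$ in measure. Its norm in $L^2(0,T)$ is bounded in probability, by \eqref{eq:apriori} and the tightness of $\|\fe^N\|$. Hence $\int_0^T|g^N|\,dt\to0$ in probability. By Lemma \ref{lem:linear}(i),
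\[
\fs^N_t=\fs^N_0+\int_0^t\big(E\fs^N-BK(\fs^N-\fe^N)\big)\,ds+\theta^N_t+\Big(\fr^N_t+\int_0^tBg^N\,ds\Big),
\]
and the last bracket tends to $0$ uniformly, in probability. Without that bracket, this is the linear equation for $\fs^*$, with inputs $(\fs^N_0,\theta^N,\fe^N)$ in place of $(\fs_0,\theta,\fe)$. Also $\fu^N_t=\int_0^t\tilde E\fs^N\,ds+\tilde\theta^N_t+\tilde\fr^N_t$. Lemma \ref{lem:linear}(ii) and the continuous mapping theorem give $(\fs^N,\fu^N)\tod(\fs^*,\fu^*)$.
\end{proof}

\section{Examples}\label{sec:examples}

We show that none of the three sharpened hypotheses can be returned to its weakest reading. One model serves for all three.

There are three states, $m=T=1$ and $G=0$. Agents move from state $1$ to state $2$ at rate $1$, whatever the control, and make no other transitions. There is one type of observation, with $\tilde\beta=1$. Write $z$ and $y$ for the fractions of agents in states $2$ and $3$. We take $S^*_0=\delta_1$, so that $z^*_t=1-e^{-t}$ and $y^*_t=0$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[\frac12,\frac32]$, with $\chi(1)=1$.

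In each example, $A^*=0$ is the only optimal mean-field control up to null sets, and
\[
J^*=0,\qquad P^*=0,\qquad Z=0,\qquad R=\tilde\Theta=1,\qquad\fs_0=0,\qquad\zeta_0=\delta_3-\delta_1.
\]
The set in \ref{A3} is a half-line. All of \ref{A1}--\ref{A7} hold except the clause being examined, and the formula of Theorem \ref{thm:main} would give $N\inf J^N\to0$.

\subsection{Coercivity}
Start one agent in state $3$ and the rest in state $1$, so that $y=1/N$. Let
\[
L=\alpha^2-(1+\alpha^2)\,\chi(\alpha y)\ge-1.
\]
For each fixed state, $L=\alpha^2$ when $|\alpha|$ is large. So $L$ is coercive state by state, though not uniformly. The constant policy $\alpha=N$ has cost $-1$.

\subsection{Uniqueness}
Keep the same initial state, and let
\[
L=\alpha^2(1-\alpha)^2+\chi(\alpha)\,(z-y^{1/4}).
\]
The last clause of \ref{A5} fails only at $t=0$, where $\alpha=1$ ties with $\alpha=0$. Use $\alpha=1$ until time $N^{-1/4}$ and $\alpha=0$ afterwards. Since $\E z_t\le t$, the cost is at most
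\[
\int_0^{N^{-1/4}}(t-N^{-1/4})\,dt=-\tfrac12N^{-1/2}.
\]
Thus $N\inf J^N\to-\infty$.

\subsection{Initial Fluctuations}
Start all agents in state $3$ with probability $1/N$, and all in state $1$ otherwise. Then $\fs^N_0\tod0$, but $\E|\fs^N_0|^2=2$. For $L=\alpha^2+y^3$ the optimal policy is $\alpha=0$, and $N\inf J^N=1$ for every $N$.

\end{document}
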